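# Private Online Learning with Smooth Convex Losses: Optimal Regret in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $(\varepsilon,\delta)$-differentially private online convex optimization over $n$ records in dimension $p$. The stream is arbitrary but fixed in advance, and each loss is revealed in full. Let $\kappa=\sqrt p/(\varepsilon n)$. Up to logarithmic factors, privacy adds $\kappa$ to the average regret for linear or i.i.d. losses, while DP-FTRL guarantees $\kappa^{1/2}$ in general.

We show that for 1-Lipschitz, 1-smooth convex losses on the unit ball, the minimax expected regret is $\widetilde\Theta(\kappa^{3/4})$ whenever $\varepsilon\le1$, $0<\delta\le n^{-2}$ and $(\varepsilon n)^{10/9}\le p\le(\varepsilon n)^2$. The upper bound comes from a nonlinear form of tree aggregation built on stochastic localization. With the usual additive $1/\sqrt n$, it holds in every dimension. The lower bound applies to all private algorithms and uses only quadratic losses.

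## 1 Introduction

Kairouz et al. [KMS+21] introduced DP-FTRL to train private models when the order of the data cannot be controlled. Its theory rests on a regret bound for arbitrary streams, $\widetilde O(n^{-1/2}+\kappa^{1/2})$. For i.i.d. streams the optimal regret is $\widetilde\Theta(n^{-1/2}+\kappa)$ [AFKT23]. Asi et al. [AKLT24] asked whether the online and stochastic rates coincide, as they do without privacy.

**Evidence that order does not matter:** The two rates agree up to logarithmic factors for linear losses [AS17]. Against oblivious adversaries, they also agree for prediction from experts and for convex losses in any fixed dimension [AFK+26]. Smooth losses are a natural next candidate, because on i.i.d. data smoothness lets tree aggregation attain the optimal population risk in one pass [ZTC22, CGT24]. This leads to our question: *How much must a private learner with smooth convex losses pay for receiving its data in an arbitrary order?*

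**The price of an arbitrary order:** In high dimensions the price is polynomial, and we determine it. To follow a drifting stream privately, a learner must add noise in many directions. To keep that noise harmless, it must avoid the directions in which the losses are curved. Those directions are also private, and the cost of avoiding them grows with the rank of the noise.

### 1.1 Problem Formulation

Let $\mathcal C$ be a convex body in the unit Euclidean ball of $\mathbb R^p$. A stream $D=[d_1,\dots,d_n]$ defines losses $\ell_t=\ell(\cdot;d_t)$. The class $\mathcal L_\beta$ consists of the convex losses satisfying
$$\|\nabla\ell(\theta)\|\le1,\qquad\|\nabla\ell(\theta)-\nabla\ell(\theta')\|\le\beta\|\theta-\theta'\|\qquad(\theta,\theta'\in\mathcal C).$$
For $\beta=\infty$, the second condition is dropped and $\nabla$ is a fixed measurable choice of subgradient.

**Regret Minimization:** The stream is fixed before the interaction, so the adversary is *oblivious*. After seeing the functions $\ell_1,\dots,\ell_{t-1}$, algorithm $\mathcal A$ outputs $\theta_t\in\mathcal C$. Its regret is
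$$R_D(\mathcal A)=\frac1n\sum_{t=1}^n\ell_t(\theta_t)-\min_{\theta\in\mathcal C}\frac1n\sum_{t=1}^n\ell_t(\theta).$$

**Definition 1.1 (Differential privacy).** Write $\mathcal A(D)=(\theta_1,\dots,\theta_n)$. The algorithm is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in S]\le e^\varepsilon\Pr[\mathcal A(D')\in S]+\delta$ for all events $S$ and all streams $D,D'$ that differ in one record.

This agrees with the zero-out notion of [KMS+21] up to constant factors in $\varepsilon$ and $\delta$. Throughout, $n\ge2$ and $\varepsilon\le1$. Tildes hide powers of $\ln n$ and, in upper bounds, of $\ln(1/\delta)$.

### 1.2 Our Contributions

**Table 1:** The privacy term in the expected regret for $\kappa\le1$, omitting logarithms and the additive $n^{-1/2}$. Lower bounds are for the unit ball and $\delta\le n^{-2}$.

| Losses and stream | Upper bound | Lower bound |
|---|---|---|
| Convex, i.i.d. | $\kappa$ [AFKT23] | $\kappa$ [BST14, BFTT19] |
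| Linear, oblivious | $\kappa$ [AS17] | $\kappa$ |
| 1-smooth, oblivious: earlier work | $\kappa^{1/2}$ [KMS+21]; $p^{1/6}\kappa^{2/3}$ [AKLT24] | $\kappa$ |
| 1-smooth, oblivious: **this paper** | $\kappa^{3/4}$ | $\min\{\kappa^{3/4},\,p^{3/5}/(\varepsilon n)\}$ |

**Algorithm and regret guarantee:** Algorithm 1 has expected regret $\widetilde O(n^{-1/2}+\kappa+\beta^{1/4}\kappa^{3/4})$ on $\mathcal L_\beta$ in every dimension (Theorem 4.1). For $\beta=1$, it attains the non-private rate up to logarithms once $n\ge p^{3/2}/\varepsilon^3$. The bound of [AKLT24] requires $n\ge p^3/\varepsilon^4$. Unlike DP-FTRL, our algorithm stores past records, uses exact log-concave sampling, and needs the losses to lie in $\mathcal L_\beta$ for privacy.

**A matching lower bound:** On the unit ball, this regret is optimal up to logarithms when $0<\beta\le1$, $\delta\le n^{-2}$ and $p\ge\beta^{-2/3}(\varepsilon n)^{10/9}$ (Theorem 4.3 and Corollary 4.4). This answers the question of [AKLT24] negatively, already for quadratic losses. In lower dimensions a gap between our bounds remains.

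Appendix A discusses further related work and the origins of our techniques.

## 2 Background

**Rényi Differential Privacy:** Let $\mathrm D_\lambda$ be the Rényi divergence of order $\lambda$. An algorithm is $(\lambda,\lambda\rho)$-RDP if $\mathrm D_\lambda(\mathcal A(D)\|\mathcal A(D'))\le\lambda\rho$ for all neighbors. We use three facts from [Mir17].

- Uniform bounds on the conditional divergences of successive releases add.
- Gaussians with covariance $\sigma^2I$ and means at distance $G$ have divergence $\lambda G^2/(2\sigma^2)$.
- $(\lambda,\lambda\rho)$-RDP for all $\lambda>1$ implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

**Strongly Log-concave Distributions:** A distribution $\Pi\propto e^{-V}$ on a convex body is *$a$-strongly log-concave* if $V-\frac a2\|\cdot\|^2$ is convex. The log-Sobolev inequality [BL00] and Herbst's argument give, for every $G$-Lipschitz $\varphi$,
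$$\ln\mathbb E_\Pi e^{\varphi}\le\mathbb E_\Pi\varphi+\frac{G^2}{2a}.\tag{1}$$
Write $\mu(\Pi)$ for the mean. We use three consequences of (1).

- **(F1)** If $x\sim\Pi$, then $\Pr[\|x-\mu(\Pi)\|>(\sqrt p+t)/\sqrt a]\le e^{-t^2/2}$ for $t\ge0$.
- **(F2)** Every distribution $\nu$ satisfies $\|\mu(\nu)-\mu(\Pi)\|^2\le2\,\mathrm{KL}(\nu\|\Pi)/a$.
- **(F3)** Suppose $\Pi,\Pi'$ are $a$-strongly log-concave on the same body and $\varphi=\ln(d\Pi/d\Pi')$ is $G$-Lipschitz. Then $\mathrm{KL}(\Pi\|\Pi')\le G^2/(2a)$ and $\mathrm D_\lambda(\Pi\|\Pi')\le\lambda G^2/(2a)$.

For (F1), inequality (1) bounds each coordinate variance by $1/a$ and gives concentration of the norm. For (F2), apply the variational formula for KL divergence to linear functions. For (F3), apply (1) to $-\varphi$ and then to $(\lambda-1)\varphi$.

## 3 Private Tree Localization

### 3.1 Algorithm Description

Tree aggregation stores a noisy gradient sum at each node of a binary tree over time. Our algorithm stores a distribution over models, together with a point called the node's *anchor*. Moving to a child involves up to two updates:

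1. If the child is a right child, tilt the distribution by the losses of its left sibling.
2. Draw a point, observe it through Gaussian noise, and condition the distribution on that observation.

The second update makes the distribution more concentrated, which permits a stronger tilt at the next level.

**Parameters:** Given $\beta\in[0,\infty]$ and $\rho>0$, set
$$L=\lceil\log_2(4n)\rceil,\qquad K=18L^{5/2},\qquad\bar\kappa=\frac{K\sqrt{p/\rho}}{n},$$
$$\alpha=\max\Big\{n^{-1/2},\ \bar\kappa,\ \min\{\beta^{1/4}\bar\kappa^{3/4},\bar\kappa^{2/3}\}\Big\}.$$
If $\alpha\ge1$, the algorithm outputs a fixed model. Otherwise let $\eta=1/(\alpha n)$ and $r=\bar\kappa/\alpha\le1$.

Let $N=2^h$ be the largest power of two not exceeding $\alpha^{-2}$, and let $B=\lceil n/N\rceil$. Pad the stream with zero losses to length $NB\le2n$. For each depth $0\le j\le h$, define
$$\bar a_j=p\min\{2^{j/2},r^{-2}\},\qquad a_j=(j+1)\bar a_j,\qquad\gamma_j=\frac{2^{-j}}{\alpha}+6\sqrt{\frac{Lp}{\bar a_j}}.$$
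Put $c_j=a_{j+1}-a_j$, so that $c_j\ge\bar a_j$. For an interval $I$, write $F_I=\sum_{t\in I}\ell_t$.

> **Algorithm 1** ($\mathcal A_{\sf Loc}$: Private Tree Localization)
>
> Let $\Pi_0\propto e^{-p\|\theta\|^2/2}$ on $\mathcal C$. Draw $x_0\sim\Pi_0$ and call $\mathtt{Visit}([NB],0,\Pi_0,x_0)$.
>
> $\mathtt{Visit}(I,j,\Pi_I,x_I)$:
>
> 1. If $j=h$, output $\theta_t=x_I$ for all $t\in I$ and return.
> 2. Split $I$ into halves $I_1,I_2$. For $i=1$ and then $i=2$:
>    - (a) Let $\Gamma_i=\Pi_I$ if $i=1$, and $\Gamma_i\propto\Pi_I\,e^{-\eta a_jF_{I_1}}$ if $i=2$.
>    - (b) Draw $x_{I_i}$ from $\Gamma_i$ conditioned on $\|x_{I_i}-x_I\|\le\gamma_j$.
>    - (c) Draw $y\sim\mathcal N(c_jx_{I_i},c_j\mathbb I_p)$ and set $\Pi_{I_i}\propto\Gamma_i\,e^{\langle y,\theta\rangle-c_j\|\theta\|^2/2}$.
>    - (d) Call $\mathtt{Visit}(I_i,j+1,\Pi_{I_i},x_{I_i})$.

The distribution and anchor of a node depend only on records that precede it, so the algorithm is online. At depth $j$, both $\Pi_I$ and $\Gamma_i$ are $a_j$-strongly log-concave.

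**Privacy analysis:** The following theorem is proved in Appendix B.

**Theorem 3.1 (Privacy guarantee).** On streams with losses in $\mathcal L_\beta$, Algorithm 1 is $(\lambda,\lambda\rho)$-RDP for every $\lambda>1$. For $0<\delta\le1/4$, the choice $\rho=\varepsilon^2/(9\ln(1/\delta))$ gives $(\varepsilon,\delta)$-DP.

### 3.2 Comparing the Noise Added by DP-FTRL and Tree Localization

This subsection gives intuition and is not used in the proofs.

Take linear losses on $\mathbb R^p$ and omit the conditioning in step (b). Step (a) then moves the mean by $-\eta\nabla F_{I_1}$, and step (c) adds centered Gaussian noise to it. The output is a scaled prefix sum of gradients plus noise from the nodes on one path, as in DP-FTRL.

For nonlinear losses, past records also reshape the noise, shrinking it where they are curved. This reuse costs privacy. With $\beta=1$, the noise near the leaves has length about $r=\kappa/\alpha$. An old record affects a draw there with relative weight $r^2$, and only through a gradient difference of size $r$. Each use therefore consumes an $r^6$ fraction of its privacy budget. There are about $\alpha^{-2}$ uses, and the constraint $\alpha^{-2}r^6\le1$ gives $\alpha\ge\kappa^{3/4}$.

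## 4 Regret Guarantees and Lower Bounds

Proofs for this section are in Appendix C.

### 4.1 Oblivious Regret for Smooth Losses

**Theorem 4.1 (Regret guarantee).** For every fixed stream with losses in $\mathcal L_\beta$, Algorithm 1 satisfies $\mathbb E R_D(\mathcal A_{\sf Loc})\le\alpha(8+\ln n)$. With $\rho$ as in Theorem 3.1,
$$\mathbb E R_D(\mathcal A_{\sf Loc})=\widetilde O\left(\frac1{\sqrt n}+\kappa+\min\big\{\beta^{1/4}\kappa^{3/4},\ \kappa^{2/3}\big\}\right).$$

The analysis tracks the soft minimum
$$\Psi_a(F;\Pi)=-\frac1{\eta a}\ln\int e^{-\eta aF}\,d\Pi.$$
The main step shows that raising $a$ fully compensates for localization, so no error accumulates over the internal nodes.

**Lemma 4.2 (Localization does not increase the soft minimum).** Let $\Pi$ be $a$-strongly log-concave on $\mathcal C$, let $F$ be bounded and measurable, and let $c>0$. Draw $x\sim\Pi$ and $y\sim\mathcal N(cx,c\mathbb I_p)$. Let $\Pi^y\propto\Pi\,e^{\langle y,\theta\rangle-c\|\theta\|^2/2}$, the law of $x$ given $y$. Then
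$$\mathbb E\,\Psi_{a+c}(F;\Pi^y)\le\Psi_a(F;\Pi).$$

### 4.2 A Lower Bound for Quadratic Losses

**Theorem 4.3 (Regret lower bound).** Let $\mathcal C$ be the unit ball, $\beta\in[0,1]$ and $\delta\le n^{-2}$. For every $(\varepsilon,\delta)$-DP online algorithm $\mathcal A$, some fixed stream of convex quadratic losses in $\mathcal L_\beta$ gives
$$\mathbb E R_D(\mathcal A)=\widetilde\Omega\left(\min\left\{1,\ \frac1{\sqrt n}+\kappa+\min\Big\{\beta^{1/4}\kappa^{3/4},\ \frac{\beta^{2/5}p^{3/5}}{\varepsilon n}\Big\}\right\}\right).$$

The theorem places no restriction on computation, memory or access to past losses.

The hard stream has two parts. Its linear part points in a new random direction in each block, and a private learner profits from it only if its trajectory has large nuclear norm. Its quadratic part consists of rare penalties with hidden eigenspaces. The comparator avoids these penalties, but a private trajectory of high rank cannot. The eigenvalues decay geometrically because a sharp spectral gap would make the eigenspaces easy to learn privately [SS21].

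**Corollary 4.4 (Minimax regret).** Let $\mathcal C$ be the unit ball, $0<\beta\le1$, $0<\delta\le n^{-2}$ and $p\ge\beta^{-2/3}(\varepsilon n)^{10/9}$. The minimax expected regret of $(\varepsilon,\delta)$-DP algorithms on oblivious streams from $\mathcal L_\beta$ is
$$\widetilde\Theta\big(\min\{1,\ \kappa+\beta^{1/4}\kappa^{3/4}\}\big).$$

**Long horizons:** Asi et al. [AFK+26] prove regret $\widetilde O(p^2/\sqrt n+p^5/(\varepsilon n))$. Any bound of the form $\widetilde O(\mathrm{poly}(p)/\sqrt n+p^c/(\varepsilon n))$ must have $c\ge3/5$, even on $\mathcal L_1$. To see this, apply Theorem 4.3 with $\varepsilon n=p$ and $n$ a sufficiently large power of $p$.

**Extension to least squares:** The bound also holds when each record is a user's regression data set.

**Corollary 4.5.** Let $\mathcal C$ be the unit ball, $\delta\le n^{-2}$ and $(\varepsilon n)^{10/9}\le p\le(\varepsilon n)^2/(C\ln^{14}n)$, for a sufficiently large absolute constant $C$. For losses $\frac12\|X_t\theta-y_t\|^2$ with $\|X_t\|_{\rm op}\le1$ and $\|y_t\|\le1$, every $(\varepsilon,\delta)$-DP online algorithm has worst-case expected regret $\widetilde\Omega(\kappa^{3/4})$.

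## 5 Conclusion

For 1-smooth convex losses with $(\varepsilon n)^{10/9}\le p\le(\varepsilon n)^2$ and $0<\delta\le n^{-2}$, an arbitrary oblivious order changes the optimal private regret from $\kappa$ to $\kappa^{3/4}$, up to logarithms. Two questions remain: (i) What is the rate in lower dimensions, where our lower bound becomes $p^{3/5}/(\varepsilon n)$? (ii) Can an algorithm attain $\kappa^{3/4}$ while keeping DP-FTRL's small memory and its privacy for non-convex losses?

## A Other Related Work

**Upper bound:** Tree aggregation is due to [DNPR10, CSS11], and [ST13] applied it to private online convex optimization. Regularized Gibbs distributions were used for private optimization in [GLL22] and for lazy private online learning in [AKST24, AKLT24]. Lemma 4.2 is a reverse hypercontractive inequality in the spirit of [Bor82]. Its proof uses Eldan's stochastic localization [Eld13] and the entropic stability argument of [CE22]. Reducing sensitivity through gradient differences appears in [ZTC22, CGT24]. Our contribution is to nest localizations along the time tree, so that the localization noise also privatizes the gradient sums.

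**Lower bound:** We use fingerprinting [BUV14] in its score form [CWZ23]. Versions for Gaussian covariances appear in [KMS22, Nar23, PH24]. The trace inequality in Lemma C.2 is familiar from AdaGrad [DHS11]. The closest construction is that of Menart and Nikolov [MN25], who combine hidden vectors with a hidden-subspace penalty. They bound the query complexity of nonsmooth optimization through a private oracle, whereas Theorem 4.3 bounds regret under full information.

## B Missing Details from Section 3

### B.1 Proof of Theorem 3.1

Assume $\alpha<1$, since otherwise the output is constant. We prove privacy for a transcript that contains every anchor.

**The transcript.** If record $t$ precedes node $I$, set $w_{I,t}=\eta a_l$, where $l$ is the depth of the smallest node containing both. Otherwise set $w_{I,t}=0$. Let $y_I$ be the sum of the observations $y$ drawn on the path to $I$, and put
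$$z_I=y_I-\sum_tw_{I,t}\nabla\ell_t(x_I).$$
Unrolling steps (a) and (c) shows that, at depth $j$,
$$\Pi_I(\theta)\propto\exp\Big(-\frac{a_j}2\|\theta\|^2+\langle z_I,\theta\rangle-\sum_tw_{I,t}\big[\ell_t(\theta)-\langle\nabla\ell_t(x_I),\theta\rangle\big]\Big).\tag{2}$$
The transcript lists the pairs $(x_I,z_I)$ in the order visited. The root pair is independent of the data.

Given the earlier transcript, the law of $x=x_{I_i}$ is determined by (2) and steps (a) and (b). Given $x$ as well, $z_{I_i}$ is Gaussian with covariance $c_j\mathbb I_p$ and mean
$$z_I+c_jx-\sum_tw_{I,t}\big(\nabla\ell_t(x)-\nabla\ell_t(x_I)\big)-\mathbf 1[i=2]\,\eta a_j\nabla F_{I_1}(x).\tag{3}$$

**Cost of one pair.** Fix streams that differ in record $t$, and fix the earlier transcript. Let $\omega_j=\min\{2,\beta\gamma_j\}$. On the convex body $\{\theta\in\mathcal C:\|\theta-x_I\|\le\gamma_j\}$, the bracketed function in (2) is $\omega_j$-Lipschitz. Define
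$$G=\begin{cases}2w_{I,t}\,\omega_j&\text{if $t$ precedes $I$},\\2\eta a_j&\text{if $t\in I_1$ and $i=2$},\\0&\text{otherwise}.\end{cases}$$
The two conditional laws of $x$ are $a_j$-strongly log-concave on this body, and their log-density ratio is $G$-Lipschitz. The two means in (3) differ by at most $G$. By (F3) and the Gaussian bound, the pair has conditional divergence at most
$$\lambda G^2\Big(\frac1{2a_j}+\frac1{2c_j}\Big)\le\frac{\lambda G^2}{\bar a_j}.$$
Call $G^2/\bar a_j$ the cost of the pair.

**Summing the costs.** The parameters satisfy $\eta^2p=\rho r^2/K^2$ and $h+1\le L$.

The case $t\in I_1$, $i=2$ occurs at most once per depth. These pairs cost at most
$$4L^3\eta^2p/r^2=4L^3\rho/K^2$$
in total.

Now fix $l<j<h$. At most $2^{j-l-1}$ nodes $I$ of depth $j$ follow $t$ and have their smallest common ancestor with $t$ at depth $l$. Each produces two pairs and has $w_{I,t}\le\eta Lp\,2^{l/2}$. Summing over at most $L^2$ choices of $(l,j)$, these pairs cost at most
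$$\frac{4L^4\rho}{K^2}\max_{j<h}T_j,\qquad\text{where }T_j=\frac{2^jr^2\omega_j^2\,p}{\bar a_j}.$$

If $2^j\le r^{-4}$, then $\bar a_j=p2^{j/2}$ and $T_j\le4\cdot2^{j/2}r^2\le4$.

Otherwise $r^{-4}<2^j\le\alpha^{-2}$, so $\alpha<r^2$, or equivalently $\alpha<\bar\kappa^{2/3}$. The definition of $\alpha$ then forces $\alpha\ge\beta^{1/4}\bar\kappa^{3/4}$, which says $\beta r^3\le\alpha$. Here $\bar a_j=p/r^2$, and so
$$T_j\le2^jr^4\beta^2\Big(\frac{2\cdot4^{-j}}{\alpha^2}+72Lr^2\Big)\le(2r^2+72L)\frac{\beta^2r^6}{\alpha^2}\le74L.$$

The total cost is at most $(4L^3+296L^5)\rho/K^2\le\rho$. Composition and post-processing give the RDP claim, and the conversion in Section 2 gives $(\varepsilon,\delta)$-DP. ∎

## C Missing Details from Section 4

### C.1 Proof of Lemma 4.2

Let $W$ be a standard Brownian motion independent of $x$. For $s\in[a,a+c]$, set $y_s=(s-a)x+W_{s-a}$. The law of $x$ given this process up to time $s$ is
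$$\Pi_s\propto\Pi\,e^{\langle y_s,\theta\rangle-(s-a)\|\theta\|^2/2}.$$
It is $s$-strongly log-concave, and $\Pi_{a+c}$ is distributed as $\Pi^y$. By the stochastic localization equation [Eld13, EM22], there is a standard Brownian motion $\widetilde W$ with
$$d\Pi_s(\theta)=\Pi_s(\theta)\,\langle\theta-\mu(\Pi_s),d\widetilde W_s\rangle.$$

Let $Z_s=\int e^{-\eta sF}d\Pi_s$, $\nu_s=e^{-\eta sF}\Pi_s/Z_s$ and $\Delta_s=\mu(\nu_s)-\mu(\Pi_s)$. Itô's formula gives
$$d\ln Z_s=\langle\Delta_s,d\widetilde W_s\rangle-\Big(\eta\,\mathbb E_{\nu_s}F+\tfrac12\|\Delta_s\|^2\Big)ds.$$
Since $\mathrm{KL}(\nu_s\|\Pi_s)=-\eta s\,\mathbb E_{\nu_s}F-\ln Z_s$, the drift of $\Psi_s(F;\Pi_s)=-\ln Z_s/(\eta s)$ equals
$$\frac1{\eta s^2}\Big(\frac s2\|\Delta_s\|^2-\mathrm{KL}(\nu_s\|\Pi_s)\Big).$$
This is nonpositive by (F2). The stochastic integral has mean zero because $\|\Delta_s\|\le2$. ∎

### C.2 Proof of Theorem 4.1

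Regret always lies in $[-2,2]$, so assume $\alpha<1$. We first analyze the *ideal* algorithm, which omits the conditioning in step (b). In it, conditionally on the observations along the path to $I$, the anchor $x_I$ has law $\Pi_I$.

**Internal nodes.** By the definition of $\Gamma_2$,
$$\Psi_{a_j}(F_I;\Pi_I)=\Psi_{a_j}(F_{I_1};\Gamma_1)+\Psi_{a_j}(F_{I_2};\Gamma_2).$$
Apply Lemma 4.2 to both terms. It follows that
$$\Phi_j=\sum_{I\text{ at depth }j}\mathbb E\,\Psi_{a_j}(F_I;\Pi_I)$$
is nonincreasing in $j$.

**Leaves.** At a leaf, $F_I$ is $B$-Lipschitz. Inequality (1) gives $\mathbb E_{\Pi_I}F_I\le\Psi_{a_h}(F_I;\Pi_I)+\eta B^2/2$. Since $B\le2n/N$ and $N>\alpha^{-2}/2$, the expected total loss is at most
$$\Phi_0+N\eta B^2/2\le\Phi_0+4\alpha n.$$

**Root.** Let $F=\sum_t\ell_t$ have minimizer $\theta^*$. The set $(1-\alpha)\theta^*+\alpha\mathcal C$ has $\Pi_0$-mass at least $\alpha^pe^{-p/2}$, and $F\le F(\theta^*)+2\alpha n$ on it. As $a_0=p$,
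$$\Phi_0\le F(\theta^*)+\alpha n\big(2.5+\ln(1/\alpha)\big).$$
The ideal algorithm therefore has expected regret at most $\alpha(6.5+\ln(1/\alpha))$.

**Restoring the conditioning.** By (F2) and (F3),
$$\|\mu(\Gamma_i)-\mu(\Pi_I)\|\le\eta|I_1|\le2^{-j}/\alpha.$$
In the ideal algorithm, apply (F1) with $t=2\sqrt L$ to both $x_I$ and $x_{I_i}$. Since $\sqrt p+2\sqrt L\le3\sqrt{Lp}$,
$$\Pr\big[\|x_{I_i}-x_I\|>\gamma_j\big]\le2e^{-2L}\le\frac1{8n^2}.$$
Couple the algorithms by keeping each ideal draw that lies in the required ball, and otherwise redrawing from the conditioned law. There are fewer than $2n$ draws, so the runs differ with probability at most $1/(4n)$. Their expected regrets differ by at most $1/n\le\alpha$. Finally, $\ln(1/\alpha)\le\ln n$. ∎

### C.3 Proof of Theorem 4.3

Notation in this subsection is independent of the parameters of Algorithm 1. Put $J=\lceil\log_2(2p)\rceil$ and $H=50000J^7$.

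**Proposition C.1.** Under the hypotheses of Theorem 4.3, let $N$ be a power of two, let $B$ be a positive integer with $NB\le n$, and let $b=\varepsilon B$. Suppose
$$b\ge\sqrt{p/N},\qquad b\ge\sqrt N,\qquad b^3N\le\beta p^{3/2}/H.\tag{4}$$
Then some fixed stream of quadratic losses in $\mathcal L_\beta$ gives $\mathbb E R_D(\mathcal A)\ge b\sqrt N/(50\varepsilon n)$.

The first two conditions in (4) show that $b^3N$ is at least each of $p^{5/4}$, $p^{3/2}/\sqrt N$ and $N^{5/2}$. They also give $n\ge Nb\ge\sqrt{Np}$. Hence
$$p\ge H^4,\qquad H^2\le N\le p,\qquad\delta n\le1/\sqrt{Np}.\tag{5}$$

**Hidden parameters.** Let $\mathcal M=\{1,2,4,\dots,N\}$, so $|\mathcal M|\le J$. Let $w=\lfloor p/(2J^2)\rfloor\ge p/(4J^2)$. Partition $[p]$ into sets $E_0,\dots,E_J$, of which the first $J$ have size $w$. The last has size at least $w$.

Independently draw $v_1,\dots,v_N\sim\mathcal N(0,\mathbb I_p)$ and a Haar orthogonal matrix $O_m$ for each $m\in\mathcal M$. Let $P_{m,j}$ project onto the span of the columns of $O_m$ indexed by $E_j$. Set
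$$\Sigma_m=\sum_{j=0}^J4^{-j}P_{m,j},\qquad\Sigma_0=0,\qquad q_m=\frac{\sqrt{mp}}{96J^5Nb}.$$
By (4), $\sum_mq_m\le1$.

**The stream.** Split the first $NB$ rounds into $N$ blocks of length $B$. For each $t$ in block $k$, independently draw:

- a vector $\xi_t\sim\mathcal N(0,\mathbb I_p)$;
- a $p\times p$ matrix $Y_t$ with i.i.d. standard Gaussian entries;
- a label $m_t$, equal to $m\in\mathcal M$ with probability $q_m$ and to $0$ otherwise.

The record is $(g_t,Z_t)=(v_k+\xi_t,\ Y_t\Sigma_{m_t}^{1/2})$. Define
$$f_t(\theta)=-\frac{\langle g_t,\theta\rangle}{\sqrt p}+\frac{\beta\|Z_t\theta\|^2}{p}.$$
Set $\ell_t=f_t/20$ if $\|g_t\|\le2\sqrt p$ and $\|Z_t\|_{\rm op}\le3\sqrt p$. Otherwise, and in all rounds after $NB$, set $\ell_t=0$. These losses lie in $\mathcal L_\beta$.

By Gaussian concentration, the norm conditions fail with probability at most $2e^{-p/12}$. Also, $\sup_{\mathcal C}|f_t|$ has second moment at most $100$. Cauchy–Schwarz and (5) give
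$$\mathbb E\sup_{\mathcal C}|f_t-20\ell_t|\le1/p.\tag{6}$$

**How privacy is used.** Let $o$ be the output sequence. Let $o'$ be the output when $(\xi_t,Y_t,m_t)$ is replaced by an independent copy. Then $o'$ has the same law as $o$. Moreover, $o'$ and the hidden parameters are jointly independent of $(\xi_t,Y_t,m_t)$.

Let $\varphi$ be a test function of the output, which may depend on the hidden parameters and on $(\xi_t,Y_t,m_t)$. Then
$$|\mathbb E\varphi(o)-\mathbb E\varphi(o')|\le2\varepsilon\,\mathbb E|\varphi(o')|+2\delta\,\mathbb E\sup|\varphi|.\tag{7}$$
To see this, condition on everything except the algorithm's randomness. Integrate Definition 1.1 over the level sets of the positive and negative parts of $\varphi$, and use $e^\varepsilon-1\le2\varepsilon$.

Let $x_k$ be the average output in block $k$, and let $X=[x_1,\dots,x_N]$. Write $\|X\|_*$ for its nuclear norm.

**Lemma C.2 (Gain requires nuclear norm).**
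$$\sum_{k=1}^N\mathbb E\langle v_k,x_k\rangle\le(\sqrt{2N}+2b)\,\mathbb E\|X\|_*+2\delta n\sqrt p.$$

*Proof.* Let $Q_k=(\sum_{i\le k}x_ix_i^\top)^{1/2}$, $\Delta_k=Q_k-Q_{k-1}$ and $\tau_k=\operatorname{tr}\Delta_k$. The square root is operator monotone, so $\Delta_k\succeq0$. Also $\sum_k\tau_k=\|X\|_*$, and $\tau_k\le\|x_k\|\le1$ by the triangle inequality for the nuclear norm.

Put $u_k=Q_k^+x_k$, where $Q_k^+$ is the pseudoinverse. Then $\|u_k\|\le1$ and
$$x_k=Q_{k-1}u_k+e_k,\qquad e_k=\Delta_ku_k,\qquad\|e_k\|\le\tau_k.$$
We bound the contributions of these two parts separately.

Since $x_kx_k^\top=Q_k\Delta_k+\Delta_kQ_k-\Delta_k^2$,
$$u_k^\top Q_{k-1}u_k\le x_k^\top Q_k^+x_k=2\tau_k-\operatorname{tr}(\Delta_kQ_k^+\Delta_k)\le2\tau_k.$$
The algorithm is online, so $v_k$ is independent of $Q_{k-1}$. Thus $\mathbb E[v_k^\top Q_{k-1}v_k]=\mathbb E\operatorname{tr}Q_{k-1}\le\mathbb E\|X\|_*$. Cauchy–Schwarz yields
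$$\sum_k\mathbb E\langle v_k,Q_{k-1}u_k\rangle\le\sqrt{2N}\,\mathbb E\|X\|_*.$$

Next, the centered Gaussian vector $v_k-\sum_{t\in\text{block }k}\xi_t$ is uncorrelated with every $g_t$. It is therefore independent of the entire stream, and
$$\mathbb E\langle v_k,e_k\rangle=\sum_{t\in\text{block }k}\mathbb E\langle\xi_t,e_k\rangle.$$
Apply (7) to $\varphi=\langle\xi_t,e_k\rangle$. Here $\mathbb E\varphi(o')=0$, $\mathbb E|\varphi(o')|\le\mathbb E\tau_k$ and $|\varphi|\le\|\xi_t\|$. Each summand is thus at most $2\varepsilon\mathbb E\tau_k+2\delta\sqrt p$. Summing over $t$ and $k$ finishes the proof. ∎

**Lemma C.3 (A private matrix cannot avoid the penalty).** Let $M\succeq0$ be a function of the output with $\operatorname{tr}M\le1$. For every $m\in\mathcal M$,
$$\mathbb E\operatorname{tr}M\le4J^2\,\mathbb E\operatorname{tr}(MP_{m,0})+\frac{\sqrt m}2\,\mathbb E\|M\|_F+\frac52\delta n.$$

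*Proof.* Write $P_j=P_{m,j}$, and let $o_1,\dots,o_p$ be the columns of $O_m$. Define $\pi_j=\mathbb E\operatorname{tr}(MP_j)/|E_j|$. We show that consecutive $\pi_j$ are close.

Fix $i\in E_j$ and $l\in E_{j+1}$. Rotate these two columns of $O_m$ to
$$o_i(s)=o_i\cos s+o_l\sin s,\qquad o_l(s)=o_l\cos s-o_i\sin s,$$
and generate the stream from the rotated matrix. By Haar invariance, $\mathbb E[o_i(s)^\top M\,o_l(s)]$ does not depend on $s$.

Given the labels, $O_m$ affects only the rows of those $Z_t$ with $m_t=m$. These rows are independent $\mathcal N(0,\Sigma_m)$ vectors. At a fixed row $z=\Sigma_m^{1/2}y$, the derivative of the log-density at $s=0$ is
$$(4^{j+1}-4^j)\langle o_i,z\rangle\langle o_l,z\rangle=\tfrac32\langle o_i,y\rangle\langle o_l,y\rangle.$$
We may differentiate under the expectation because $M$ is bounded and $\Sigma_m$ has a fixed positive spectrum. This gives
$$\mathbb E[o_i^\top Mo_i-o_l^\top Mo_l]=\frac32\,\mathbb E\Big[o_i^\top Mo_l\sum_{t:\,m_t=m}\langle Y_to_i,Y_to_l\rangle\Big].$$
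Summing over $i\in E_j$ and $l\in E_{j+1}$,
$$|E_j||E_{j+1}|(\pi_j-\pi_{j+1})=\frac32\sum_t\mathbb E\varphi_t,\qquad\varphi_t=\mathbf 1[m_t=m]\operatorname{tr}(Y_tP_jMP_{j+1}Y_t^\top).$$

For fixed $M$ and $O_m$ and an independent $Y_t$, this trace has mean zero and variance $p\|P_jMP_{j+1}\|_F^2\le p\|M\|_F^2$. Its absolute value is always at most $\|Y_t\|_{\rm op}^2$, and $\mathbb E\|Y_t\|_{\rm op}^2\le5p$. By (7),
$$|\mathbb E\varphi_t|\le q_m\big(2\varepsilon\sqrt p\,\mathbb E\|M\|_F+10\delta p\big).$$
Consequently,
$$|\pi_j-\pi_{j+1}|\le\frac{NBq_m}{w^2}\big(3\varepsilon\sqrt p\,\mathbb E\|M\|_F+15\delta p\big).$$
Now use $\mathbb E\operatorname{tr}M\le p\max_j\pi_j$ and $p/w\le4J^2$ to obtain
$$\mathbb E\operatorname{tr}M\le4J^2\,\mathbb E\operatorname{tr}(MP_0)+16J^5NBq_m\Big(\frac{3\varepsilon}{\sqrt p}\mathbb E\|M\|_F+15\delta\Big).$$
Substituting $q_m$ and using $\sqrt{mp}\le Nb\le\varepsilon n$ gives the claim. ∎

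**Proof of Proposition C.1.** Let $S=XX^\top/N$ have eigenvalues $s_1\ge s_2\ge\cdots$, so $\operatorname{tr}S\le1$. Define
$$W=\sum_{m\in\mathcal M}m^{3/2}\,\mathbb Es_m.$$
All averages below are over the first $NB$ rounds.

*The learner's quadratic loss.* Apply Lemma C.3 with $M$ equal to $s_m$ times the projector onto the top $m$ eigenvectors of $S$. Then $M\preceq S$ and $\operatorname{tr}M=\sqrt m\|M\|_F=ms_m$. Hence
$$m\,\mathbb Es_m\le8J^2\,\mathbb E\operatorname{tr}(SP_{m,0})+5\delta n.$$
The triple $(\xi_t,Y_t,m_t)$ is independent of $\theta_t$ and the hidden parameters. By Jensen's inequality within each block, the expected average quadratic term is at least
$$\beta\sum_mq_m\,\mathbb E\operatorname{tr}(SP_{m,0})\ge\frac{\beta\sqrt p}{768J^7Nb}\,W-\delta n.\tag{8}$$

*The learner's linear gain.* Group the eigenvalues dyadically. Since $\sum_{m\in\mathcal M}\sqrt m\le4\sqrt N$, Cauchy–Schwarz gives
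$$\mathbb E\|X\|_*\le\sqrt N\sum_{m\in\mathcal M}m\,\mathbb E\sqrt{s_m}\le2N^{3/4}\sqrt W.$$
By Lemma C.2 and $\sqrt N\le b$, the expected average linear gain is
$$\frac1{N\sqrt p}\sum_k\mathbb E\langle v_k,x_k\rangle\le\frac{8b}{N^{1/4}\sqrt p}\sqrt W+2\delta n.\tag{9}$$
Subtract (9) from (8) and minimize over $W\ge0$. Using (4),
$$\frac1{NB}\sum_t\mathbb Ef_t(\theta_t)\ge-\frac{12288J^7b^3N}{\beta p^{3/2}\sqrt N}-3\delta n\ge-\frac1{4\sqrt N}-3\delta n.\tag{10}$$

*The comparator.* Let $\mathcal V$ be the intersection of the ranges of $P_{m,J}$ over $m\in\mathcal M$. Its dimension is at least $p-J^2w\ge p/2$. Let $\theta^*$ be the normalized projection of $\bar v=\frac1N\sum_kv_k$ onto $\mathcal V$.

Since $\bar v\sim\mathcal N(0,\mathbb I_p/N)$ is independent of $\mathcal V$,
$$\mathbb E\langle\bar v,\theta^*\rangle\ge\sqrt{(p/2-1)/N}\ge0.7\sqrt{p/N}.$$
Also $\theta^{*\top}\Sigma_m\theta^*=4^{-J}\le p^{-2}$ for every $m\in\mathcal M$. As $\theta^*$ depends only on the hidden parameters,
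$$\frac1{NB}\sum_t\mathbb Ef_t(\theta^*)\le-\frac{0.7}{\sqrt N}+\frac1{p^2}.\tag{11}$$

Combining (5), (6), (10) and (11),
$$\frac{20}{NB}\sum_t\mathbb E[\ell_t(\theta_t)-\ell_t(\theta^*)]\ge\frac{0.45}{\sqrt N}-\frac6{\sqrt{Np}}\ge\frac{0.4}{\sqrt N}.$$
Thus $\mathbb E R_D(\mathcal A)\ge B\sqrt N/(50n)$ for the random stream. The stream is independent of the algorithm's randomness, so some fixed realization satisfies the same bound. ∎

**Completing the proof of Theorem 4.3.** We use the following known bound [BST14, BFTT19]. For $\varepsilon\le1$ and $\delta\le n^{-2}$, every private learner has excess population risk $\widetilde\Omega(\min\{1,n^{-1/2}+\kappa\})$ on some distribution of 1-Lipschitz linear losses over the unit ball. Averaging the online outputs transfers this bound to regret. This settles the case $\kappa\ge1$, so assume $\kappa<1$. Then $J=O(\ln n)$.

Set $G=\beta p^{3/2}/H$ and $U=\min\{\varepsilon n,G^{3/5}\}$. Then
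$$\frac{(GU)^{1/4}}{\varepsilon n}\ge H^{-2/5}\min\Big\{\beta^{1/4}\kappa^{3/4},\ \frac{\beta^{2/5}p^{3/5}}{\varepsilon n}\Big\}.\tag{12}$$
If $(GU)^{1/4}<6\sqrt p$, the left side is below $6\kappa$ and the linear bound suffices.

Otherwise let $b_0=\sqrt{G/U}$ and $N_0=U^{3/2}/\sqrt G$. These satisfy
$$b_0^3N_0=G,\qquad b_0N_0=U,\qquad b_0\sqrt{N_0}=(GU)^{1/4},\qquad b_0^2\ge N_0=\frac{(GU)^{3/2}}{G^2}\ge6^6.$$
Take $B=\lfloor b_0/\varepsilon\rfloor$ and a power of two $N\in(N_0/8,N_0/4]$. Then $b\in[b_0/2,b_0]$ and $b\sqrt N\ge(GU)^{1/4}/6\ge\sqrt p$. Conditions (4) and $NB\le n$ follow.

Proposition C.1 now gives regret at least $(GU)^{1/4}/(300\varepsilon n)$. Taking the larger of this and the linear bound, and using (12), proves the theorem. ∎

### C.4 Proofs of Corollaries 4.4 and 4.5

**Corollary 4.4.** The dimension condition is equivalent to $\beta^{1/4}\kappa^{3/4}\le\beta^{2/5}p^{3/5}/(\varepsilon n)$. It also implies $\beta^{1/4}\kappa^{3/4}\ge(\varepsilon n)^{-1/3}\ge n^{-1/2}$. Combine Theorems 3.1, 4.1 and 4.3 with the trivial bound $R_D\le2$. ∎

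**Corollary 4.5.** Take $\beta=1$. For large $C$, the hypotheses make $p$ exceed any prescribed absolute constant. They therefore give both $G\varepsilon n\ge6^4p^2$ and $G^{8/5}\ge6^4p^2$, so the choice of $N$ and $B$ above applies.

Replace $f_t$ by
$$\frac12\Big(1-\frac{\langle g_t,\theta\rangle}{\sqrt p}\Big)^2+\frac{\|Z_t\theta\|^2}p=f_t(\theta)+\frac12+\frac{\langle g_t,\theta\rangle^2}{2p}.$$
Use the same norm conditions and divide by $25$ instead of $20$. The resulting losses have the required least-squares form, and the analogue of (6) holds.

The added constant cancels in the regret, and the added square is nonnegative for the learner. For the comparator, $g_t-\bar v$ is centered, is independent of $(\bar v,\mathcal V)$, and has covariance at most $2\mathbb I_p$. Hence $\mathbb E\langle g_t,\theta^*\rangle^2\le p/N+2$. The right side of (11) increases by at most $2/N$, which is less than $0.01/\sqrt N$ by (5). The regret is therefore still $\Omega((GU)^{1/4}/(\varepsilon n))$, and by (12) this is $\widetilde\Omega(\kappa^{3/4})$. ∎
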